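\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Bin}{\operatorname{Bin}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A Sharp Copy Threshold for Planted Cliques\\ in Binary Phase States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many copies of the binary phase state of an $n$-vertex graph are needed to detect a planted $k$-clique. For $k=\lfloor n^{1/2-\varepsilon}\rfloor$, Havlicek, Docter, and Khot placed this number between $\Omega(n^{1+2\varepsilon}\ln^2n)$ and $O(n^2)$. We prove that the optimal success probability jumps from $1/2+o(1)$ to $1-o(1)$ at
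\[
 (1+o(1))\,\tfrac12\,\varrho^{-1}\!\Bigl(\frac{1+2\varepsilon}{1-2\varepsilon}\Bigr)\,n^{3/2+\varepsilon}
\]
copies, where $\varrho(c)$ is the limiting maximum subgraph density of a random graph with average degree $c$. We also find the sharp threshold for the other clique sizes from $(2+\epsilon)\log_2n$ to $o(\sqrt n)$. Finally, for $k=\lfloor n^{1/2-\varepsilon}\rfloor$ and $t\gg n$ copies below the threshold, we show that the trace distance between the two hypotheses is $(1+o(1))k^3\sqrt{t/(\pi n^5)}$. An efficient measurement of individual copies attains this value.
\end{abstract}

\tableofcontents

\section{Introduction}

A long classical string can be written into the amplitudes of a few qubits. Each copy of the resulting state reveals little about the string, but many copies together determine it almost completely. The number of copies that an inference task requires measures how well the encoding preserves the relevant structure.

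We consider this question for planted-clique detection~\cite{Jer92,Kuc95,AKS98}. The task is to tell a uniformly random $n$-vertex graph from one in which a random set of $k$ vertices has been completed to a clique. Given the whole graph, this is statistically possible once $k\ge(2+\epsilon)\log_2n$, and it is believed to be computationally hard for $k\le n^{1/2-\varepsilon}$.

Havlicek, Docter, and Khot~\cite{HDK26} studied the problem when the distinguisher sees only $t$ copies of the \emph{binary phase state} of the graph, a uniform superposition over vertex pairs whose signs record the edges. For $k=o(\sqrt n)$, they proved that constant advantage requires
\[
 t=\Omega\Bigl(\frac{n^2}{k^2}\ln^2\frac n{k^2}\Bigr),
\]
even with joint measurements. They also showed that $O(n^2)$ copies suffice when $k\ge(2+\epsilon)\log_2 n$~\cite[Propositions~2 and~3]{HDK26}. The bounds agree up to constants for logarithmic $k$. For polynomial $k$ they differ by a factor of order $k^2/\ln^2n$, and this gap was left open. We close it with the following results.

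\paragraph{A sharp copy threshold.}
Section~\ref{sec:threshold} identifies a number $t_*$ such that $(1-\delta)t_*$ copies give vanishing advantage and $(1+\delta)t_*$ copies give vanishing error, for every fixed $\delta>0$ (Theorem~\ref{thm:main}). For $k=n^{\alpha+o(1)}$ with $0<\alpha<1/2$,
\[
 t_*=(1+o(1))\,\varrho^{-1}\!\Bigl(\frac{1-\alpha}{\alpha}\Bigr)\frac{n^2}{2k},
\]
where $\varrho$ is defined in Fact~\ref{fact:density}. This raises the previous lower bound by a factor of order $k/\ln^2n$, lowers the previous upper bound by a factor of order $k$, and fixes the constant. The theorem also covers $k=n^{o(1)}$ and $k=n^{1/2-o(1)}$ within the range $(2+\epsilon)\log_2n\le k=o(\sqrt n)$.

\paragraph{The optimal advantage below the threshold.}
Section~\ref{sec:below} computes the trace distance to leading order for $0<\alpha<1/2$ and $n\ll t\le(1-\delta)t_*$ (Theorem~\ref{thm:below}). It is asymptotic to $k^3\sqrt{t/(\pi n^5)}$, and separate measurements attain it in polynomial time. The earlier bound was $O(k/\sqrt n)$, on a shorter range of $t$.

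\paragraph{Related work.}
We take from~\cite{HDK26} the parity basis, the Poissonization, the expansion over two clique locations, and the idea of accepting on a subspace of small relative dimension. Truncated second moments are a standard tool for classical planted subgraphs~\cite{AV14,VA15}. The closest classical precedent is the work of Ding and Du~\cite{DD23} on correlated random graphs, which builds on~\cite{WXY23}. They use the densest subgraph both as a statistic and as a truncation, and obtain a threshold expressed through $\varrho^{-1}$. We borrow this idea. In our setting the sparse graph is a basis label in a superposition, and measuring it destroys the signal. The new steps are a truncation of the quantum state and a subspace that uses the densest subgraph without measuring it. The existence of $\varrho$ was conjectured by Hajek~\cite{Haj90} and proved by Anantharam and Salez~\cite{AS16}. Chen, Gong, Haferkamp, and Quek~\cite{CGHQ25} study a different quantum model, based on planted bicliques.

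\section{Preliminaries}

\subsection{Planted Cliques and Phase States}

Write $\cE=\binom{[n]}2$, $M=\binom n2$, $m=\binom k2$, and $\cE_S=\binom S2$ for $S\subseteq[n]$. We identify bit strings $z\in\{0,1\}^M$ with subsets of $\cE$ and put $e_z(S)=|z\cap\cE_S|$. The law $P_0$ is uniform on graphs $x\in\{0,1\}^M$. The law $P_C$ conditions it on $\cE_C\subseteq x$, and $P_1=\E_CP_C$ for a uniform $k$-set $C$. With $s_e=2x_e-1$ and $s^z=\prod_{e\in z}s_e$, define
\[
 \ket{\psi_x}=\frac1{\sqrt M}\sum_{e\in\cE}s_e\ket e,\qquad
 \rho_b^{(t)}=\E_{x\sim P_b}\bigl(\ket{\psi_x}\!\bra{\psi_x}\bigr)^{\otimes t},\qquad
 D^{(t)}=\tfrac12\bigl\|\rho_1^{(t)}-\rho_0^{(t)}\bigr\|_1 .
\]
The best success probability with equal priors is $(1+D^{(t)})/2$. Copies can be discarded, so $D^{(t)}$ is nondecreasing in $t$. Throughout, $\epsilon>0$ is fixed, $n\to\infty$, and
\begin{equation}\label{eq:range}
 (2+\epsilon)\log_2n\le k=o(\sqrt n),\qquad \frac{\ln k}{\ln n}\longrightarrow\alpha\in[0,1/2].
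\end{equation}
We set $a=k^2/n=o(1)$ and write ``w.h.p.'' for probability $1-o(1)$.

\subsection{Densest Subgraphs}

We use the following result on sparse random graphs, in which $e(S)$ counts the edges inside $S$.

\begin{fact}[{\cite[Theorem~3]{AS16}, \cite[Propositions~2.1 and~2.3]{DD23}}]\label{fact:density}
For each fixed $c>0$, the quantity $\max_{S\ne\emptyset}e(S)/|S|$ in $G(k,c/k)$ converges in probability as $k\to\infty$ to a constant $\varrho(c)$. The function $\varrho$ is continuous, equals $1$ on $(0,1]$, and is strictly increasing on $[1,\infty)$.
\end{fact}

Taking $S=[k]$ shows that $\varrho(c)\ge c/2$. Hence $\varrho$ has an inverse $\varrho^{-1}:[1,\infty)\to[1,\infty)$, with $\varrho^{-1}(1)=1$.

\subsection{Two Reductions}

Both reductions adapt constructions from~\cite[Section~4.1.1 and Appendix~A.1]{HDK26}. Let
\[
 p(t):=\tfrac12\bigl(1-e^{-2t/M}\bigr).
\]

\begin{lemma}[Reduction to a fixed weight]\label{lem:slice}
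There is an operation on $\ket{\psi_x}^{\otimes t}$, independent of $x$, that outputs an integer $N$ and the state
\[
 \ket{N,x}:=\binom MN^{-1/2}\sum_{|z|=N}s^z\ket z .
\]
The law of $N$ does not depend on $x$. If $t\to\infty$ and $t=O(M)$, then $N=(1+o(1))Mp(t)$ w.h.p.
\end{lemma}
\begin{proof}
For a string in $\cE^t$, let $z$ be the set of edges that occur an odd number of times. The amplitude of the string is $M^{-t/2}s^z$. Mapping the uniform superposition of each class to $\ket z$ is an isometry, and it produces $\sum_z\sqrt{w_t(z)}s^z\ket z$, where $w_t$ is the law of $z$ for a uniform string. By symmetry, $w_t(z)$ depends only on $|z|$. Now measure $N=|z|$. Its mean is $\frac M2(1-(1-2/M)^t)=(1+o(1))Mp(t)=\Theta(t)$. Changing one entry of the string changes $N$ by at most $2$, so its variance is $O(t)$.
\end{proof}

For $0<p<1/2$, let $w(z)=p^{|z|}(1-p)^{M-|z|}$ and $\ket{\varphi_x}=\sum_z\sqrt{w(z)}s^z\ket z$. Averaging $\ket{\varphi_x}\!\bra{\varphi_x}$ over $P_0$, $P_C$, and $P_1$ gives
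\[
 \omega_0=\operatorname{diag}(w),\qquad
 (\omega_C)_{zz'}=\sqrt{w(z)w(z')}\,\mathbf1[z\triangle z'\subseteq\cE_C],\qquad
 \omega_1=\E_C\,\omega_C .
\]
Let $\mathcal P$ be the channel that erases the matrix entries with $|z\triangle z'|$ odd.

\begin{lemma}[Reduction to product states]\label{lem:poisson}
If $t\to\infty$ and $p=p(t+t^{2/3})$, then $D^{(t)}\le(\frac12+o(1))\|\mathcal P(\omega_1)-\omega_0\|_1$.
\end{lemma}
\begin{proof}
Put $\lambda=t+t^{2/3}$ and $\ket{\Phi_x}=\bigoplus_{i\ge0}\sqrt{e^{-\lambda}\lambda^i/i!}\,\ket{\psi_x}^{\otimes i}$. If $x,x'$ differ in $j$ places, then $\braket{\varphi_x|\varphi_{x'}}$ and $\braket{\Phi_x|\Phi_{x'}}$ both equal $e^{-2\lambda j/M}$. So one isometry maps every $\ket{\varphi_x}$ to $\ket{\Phi_x}$. Apply it, measure $i$, keep $t$ copies if $i\ge t$, and output a failure flag otherwise. Success has probability $1-o(1)$, independently of $x$.

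The resulting channel has the same output for $x$ and its complement $\bar x$, and $\mathcal P$ averages the states of $x$ and $\bar x$. Thus the channel sends $\mathcal P(\omega_1)-\omega_0$ to $(1-o(1))(\rho_1^{(t)}-\rho_0^{(t)})$. Contractivity of the trace norm gives the claim.
\end{proof}

\section{The Copy Threshold}\label{sec:threshold}

Let $h(p)=-p\ln p-(1-p)\ln(1-p)$, with inverse taken in $[0,1/2]$. For $\alpha>0$, put $c_*=\varrho^{-1}((1-\alpha)/\alpha)$. Define
\begin{equation}\label{eq:tstar}
 p_*:=\begin{cases}c_*/k,&\alpha>0,\\ h^{-1}(2\ln n/k),&\alpha=0,\end{cases}
 \qquad\qquad t_*:=-\frac M2\ln(1-2p_*),
\end{equation}
so that $p(t_*)=p_*$.

\begin{theorem}[Sharp copy threshold]\label{thm:main}
Assume~\eqref{eq:range} and fix $0<\delta<1$.
\begin{enumerate}
\item[(i)] If $t\le(1-\delta)t_*$, then $D^{(t)}=o(1)$.
\item[(ii)] If $t\ge(1+\delta)t_*$, then $D^{(t)}=1-o(1)$.
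\end{enumerate}
\end{theorem}

Expanding Eq.~\eqref{eq:tstar} gives the following values.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|l}
Clique size & $t_*$, up to a factor $1+o(1)$\\\hline
$k=\lceil c\log_2n\rceil$, $c>2$ & $-\frac{n^2}{4}\ln\bigl(1-2h^{-1}(\frac{2\ln2}{c})\bigr)$\\
$\ln n\ll k=n^{o(1)}$ & $n^2\ln n\,/\,\bigl(k\ln(k/\ln n)\bigr)$\\
$k=n^{\alpha+o(1)}$, $0<\alpha<1/2$ & $\varrho^{-1}(\frac{1-\alpha}{\alpha})\,n^2/(2k)$\\
$k=n^{1/2-o(1)}$, $k=o(\sqrt n)$ & $n^2/(2k)$
\end{tabular}
\end{center}
For example, $\varrho^{-1}(2)\approx3.588$ is the $2$-orientability threshold of a random graph~\cite{CSW07,FR07}. For $k=\lfloor n^{1/3}\rfloor$, the transition therefore occurs at about $1.794\,n^{5/3}$ copies. The previous bounds were $\Omega(n^{4/3}\ln^2n)$ and $O(n^2)$.

\subsection{Lower Bound}

\begin{proof}[Proof sketch for (i)]
Take $0<\alpha<1/2$. In the product state, the part of the label $z$ inside $C$ is distributed as $G(k,p)$. Below the threshold, this graph w.h.p.\ has maximum density at most some $\theta<(1-\alpha)/\alpha$. We project onto labels that obey this density bound on all large sets, which barely changes the state.

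A second moment then compares two clique locations. They overlap in $r$ vertices with probability at most $a^r/r!$. After the projection, a large overlap contributes at most the number of graphs with $r$ vertices and at most $\theta r$ edges, which is $r^{\theta r}e^{O(r)}$. The product is $O(k^{1+\theta}/n)^r$, and $k^{1+\theta}=o(n)$. Appendix~\ref{app:lower} gives the complete argument.
\end{proof}

\subsection{Upper Bound}

\begin{proof}[Proof sketch for (ii)]
After Lemma~\ref{lem:slice}, the null state is maximally mixed. It suffices to find a subspace of small relative dimension that nearly contains the planted states. Take $\alpha>0$. Above the threshold, a typical label $z$ has a subset of $C$ with density greater than some $\theta>(1-\alpha)/\alpha$.

We sort the labels by the set $S\subseteq C$ that maximizes $e_z(S)-\theta|S|$. The condition for $S$ to be the maximizer splits into one condition on $z\cap\cE_S$ and another on $z\setminus\cE_S$. All signs inside $S$ are positive. So, once $e_z(S)$ is fixed, the qubits in $\cE_S$ are in a known pure state. The vectors of this form, over all $S$ of size $r=\Theta(k)$, span a subspace of relative dimension $O(n/k^{1+\theta})^r$. Appendix~\ref{app:upper} gives the complete argument.
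\end{proof}

We do not claim that this measurement is efficient. Phase states can be prepared from the graph in polynomial time, so an efficient version would solve planted clique on a quantum computer.

\section{Optimal Measurement Below the Threshold}\label{sec:below}

Let $\Pi$ be the projector in $\mathbb C^{\cE}$ onto the span of the $n$ star vectors $\sum_{e\ni v}\ket e$. The \emph{star test} measures $\{\Pi,I-\Pi\}$ on each copy and reports a clique if the outcome $\Pi$ occurs more than $tn/M$ times. Since $\Pi$ is an explicit matrix of polynomial size, the test can be implemented to any inverse-polynomial accuracy in time polynomial in $n$ and $t$.

\begin{theorem}[Trace distance below the threshold]\label{thm:below}
Assume~\eqref{eq:range} with $0<\alpha<1/2$, and fix $0<\delta<1$. If $t/n\to\infty$ and $t\le(1-\delta)t_*$, then
\[
 D^{(t)}=(1+o(1))\,\frac{k^3\sqrt t}{\sqrt\pi\,n^{5/2}} .
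\]
The difference between the acceptance probabilities of the star test under $P_1$ and $P_0$ is $(1-o(1))D^{(t)}$.
\end{theorem}

In this range, joint measurements give no leading-order gain over separate ones. At $(1-\delta)t_*$ copies, the trace distance is still only $\Theta(k^{5/2}/n^{3/2})$. The proof, in Appendix~\ref{app:below}, isolates the matrix entries that move one edge of the label to an adjacent position. These entries dominate the trace norm, and a central limit theorem evaluates their contribution.

\section{Conclusion}

For polynomial clique sizes below $\sqrt n$, the copy complexity of detection from binary phase states is $\Theta(n^2/k)$. Its leading constant is set by the densest subgraph of a sparse random graph. Below the threshold the optimal advantage is polynomially small, and above it the error vanishes.

\subsection{Open directions}

\paragraph{Separate measurements.}
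The test in Theorem~\ref{thm:main}(ii) acts jointly on the copies. We do not know whether separate measurements can achieve constant advantage with $O(n^2/k)$ copies, or even with $n^{2-\Omega(1)}$ copies, when $k=\lfloor n^{1/2-\varepsilon}\rfloor$.

\paragraph{The critical window and larger cliques.}
Our results do not describe $D^{(t)}$ for $t=(1+o(1))t_*$. They also stop at $k=o(\sqrt n)$, beyond which two random clique locations overlap with nonvanishing probability.

\appendix

\section{The Copy Threshold: Proofs}

We begin with two observations about Eq.~\eqref{eq:tstar}. First, $p_*$ is bounded away from $1/2$ by~\eqref{eq:range}, so $t_*=O(M)$. The logarithmic derivative $tp'(t)/p(t)$ lies between two positive constants when $t=O(M)$. So does $ph'(p)/h(p)$ when $p$ is bounded away from $1/2$. Hence a fixed relative change in $t$ causes at least a fixed relative change in $p(t)$, and the same holds for $p$ and $h(p)$. Below, $\delta'$ and $\delta''$ are small positive constants obtained in this way.

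Second, $kp_*\to\infty$ when $\alpha=0$. Indeed, $h(L/k)\le(L/k)\ln(ek/L)=o(\ln n/k)$ for every fixed $L$.

\subsection{Random Graph Estimates}

Part (a) of the next lemma is standard; see~\cite[proof of Proposition~2.3]{DD23}.

\begin{lemma}\label{lem:graphs}
As $k\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] For fixed $c>0$ and $\theta>1$ there is $\gamma>0$ such that, w.h.p., $G(k,c/k)$ has no set with $1\le|S|\le\gamma k$ and $e(S)\ge\theta|S|$.
\item[(b)] For fixed $c>0$ and $\theta>\varrho(c)$, the probability that $G(k,c/k)$ has a set with $|S|>\sqrt k$ and $e(S)>\theta|S|$ is $O(2^{-\sqrt k})$.
\item[(c)] If $0<\kappa<1$ is fixed, $u\le1$, and $ku\to\infty$, then w.h.p.\ every set in $G(k,\kappa u)$ satisfies $e(S)\le ku|S|/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $c_0=e(ec/2)^\theta$, and choose $\gamma$ with $ec\gamma\le2$ and $c_0\gamma^{\theta-1}\le1/2$. For $r\le\gamma k$ and $j=\lceil\theta r\rceil$, the probability that some $r$-set spans at least $j$ edges is at most
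\[
 \binom kr\binom{\binom r2}{j}\Bigl(\frac ck\Bigr)^j
 \le\Bigl(\frac{ek}r\Bigr)^r\Bigl(\frac{ecr}{2k}\Bigr)^{\theta r}
 =\bigl(c_0(r/k)^{\theta-1}\bigr)^r\le2^{-r}.
\]
For each fixed $r$ this probability tends to zero. The sum over $r$ is therefore $o(1)$ by dominated convergence.

(b) The same bound handles $\sqrt k<|S|\le\gamma k$. For larger sets, choose $c'>c$ and $\theta'$ with $\varrho(c')<\theta'<\theta$. Let $H$ consist of the pairs hit by $\lfloor(c+c')k/4\rfloor$ independent uniform draws. The graph $G(k,p)$ is obtained in the same way from a Poisson number of draws with mean $-m\ln(1-p)$. So we can couple $G(k,c/k)\subseteq H\subseteq G(k,c'/k)$, except with probability $e^{-\Omega(k)}$.

Let $f=\max_S(e_H(S)-\theta'|S|)\ge0$. By Fact~\ref{fact:density}, $f=0$ w.h.p. Since $f=O(k)$ always, $\E f=o(k)$. Changing one draw changes $f$ by at most $1$, so McDiarmid's inequality gives $\Pr(f\ge(\theta-\theta')\gamma k)=e^{-\Omega(k)}$. A set with $|S|>\gamma k$ and $e_H(S)>\theta|S|$ would force this event.

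(c) Put $\theta=ku/2$. For $|S|=r$, the mean of $e(S)$ is at most $(\kappa r/k)\theta r$. The Chernoff bound gives $\Pr(e(S)\ge\theta r)\le\exp(-\theta r\,g(\kappa r/k))$, where $g(y)=y-1-\ln y$. The ratio $g(\kappa y)/\ln(e/y)$ is continuous and positive on $(0,1]$ and tends to $1$ at zero. It is thus at least some $c_\kappa>0$. A union bound gives failure probability at most $\sum_{r=1}^k(ek/r)^{r(1-c_\kappa\theta)}=o(1)$, because $\theta\to\infty$.
\end{proof}

\subsection{Copy Lower Bound}\label{app:lower}

We prove Theorem~\ref{thm:main}(i) by truncating the product state, bounding a weighted second moment, and summing over overlaps. By monotonicity we may assume $t\to\infty$. Lemma~\ref{lem:poisson} then applies with $p\le(1-\delta')p_*$. The following inequality is the Bures $\chi^2$ bound of~\cite[Lemma~5]{TKR10}.

\begin{lemma}\label{lem:bures}
Every Hermitian matrix $X$ indexed by $\{0,1\}^M$ satisfies
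\[
 \|X\|_1^2\le\sum_{z,z'}\frac{2|X_{zz'}|^2}{w(z)+w(z')}.
\]
\end{lemma}
\begin{proof}
Choose a unitary $U$ with $\|X\|_1=\Tr(UX)$. Its rows and columns are unit vectors, so $\sum_{z,z'}\frac12(w(z)+w(z'))|U_{z'z}|^2=1$. Apply Cauchy--Schwarz to $\sum_{z,z'}U_{z'z}X_{zz'}$.
\end{proof}

\paragraph{Step 1: Truncation.}
For parameters $\theta$ and $r_0$, define
\[
 \mathcal G_C:=\{z:\ e_z(S)\le\theta|S|\text{ for all }S\subseteq C\text{ with }|S|>r_0\},
 \qquad\eta:=\Pr_{z\sim w}(z\notin\mathcal G_C).
\]
The probability $\eta$ is independent of $C$ and nondecreasing in $p$. We choose the parameters as follows.
\begin{itemize}
\item If $0<\alpha<1/2$, then $c_*>1$. Put $c=(1-\delta')c_*$, choose $\theta$ with $\varrho(c)<\theta<(1-\alpha)/\alpha$, and let $r_0=\sqrt k$. Lemma~\ref{lem:graphs}(b) gives $\eta=n^{-\omega(1)}$.
\item If $\alpha=1/2$, let $\theta=1$ and $r_0=0$. Here $p\le(1-\delta')/k$, so w.h.p.\ every component of $G(k,p)$ contains at most one cycle~\cite{ER60}. Hence $\eta=o(1)$.
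\item If $\alpha=0$, let $u=(1-\delta'/2)p_*$, $\theta=ku/2$, and $r_0=0$. Lemma~\ref{lem:graphs}(c) gives $\eta=o(1)$.
\end{itemize}

Let $G_C$ project onto the labels in $\mathcal G_C$. The diagonal of $\omega_C$ is $w$, so $\Tr((I-G_C)\omega_C)=\eta$. Write
\[
 \omega_C-G_C\omega_CG_C=(I-G_C)\omega_C+G_C\omega_C(I-G_C).
\]
By Cauchy--Schwarz, each term has trace norm at most $\sqrt\eta$. This is the gentle measurement argument~\cite{Win99}. The operator $\widetilde\omega=\E_CG_C\omega_CG_C$ has entries $\sqrt{w(z)w(z')}\,\widetilde q(z,z')$, where
\[
 \widetilde q(z,z'):=\Pr_C\bigl(z\triangle z'\subseteq\cE_C\text{ and }z,z'\in\mathcal G_C\bigr).
\]
The diagonal part of $\widetilde\omega-\omega_0$ is nonpositive and has trace $-\eta$. If $X$ denotes the off-diagonal part of $\mathcal P(\widetilde\omega)$, we conclude that
\begin{equation}\label{eq:trunc}
 \|\mathcal P(\omega_1)-\omega_0-X\|_1\le3\sqrt\eta .
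\end{equation}

\paragraph{Step 2: The second moment.}
For $v\ge3$, let $\Sigma_v$ be the sum of $\sqrt{w(z)w(z')}\,\widetilde q(z,z')^2$ over pairs for which $z\triangle z'$ has even size and touches at least $v$ vertices. A nonempty edge set of even size touches at least three vertices. Lemma~\ref{lem:bures} and the AM--GM inequality therefore give $\|X\|_1^2\le\Sigma_3$.

Express $\widetilde q^{\,2}$ as a probability over independent locations $C,C'$. Put $W=C\cap C'$ and $R=|W|$. The event in question forces $z\triangle z'\subseteq\cE_W$. If $R>r_0$, it also forces $e_z(W),e_{z'}(W)\le\theta R$. Summing over the common part of $z$ and $z'$ outside $\cE_W$ contributes a factor $1$. Since $\Pr(R=r)\le\binom kr(k/n)^r\le a^r/r!$, we obtain
\begin{equation}\label{eq:overlap}
 \Sigma_v\le\sum_{r=v}^k\frac{a^r}{r!}F_r,\qquad F_r:=\sum_{A,A'}\sqrt{w_r(A)w_r(A')}.
\end{equation}
Here $w_r$ is the law of $G(r,p)$. The sum defining $F_r$ runs over graphs $A\ne A'$ on $[r]$ with $|A\triangle A'|$ even, subject to $|A|,|A'|\le\theta r$ when $r>r_0$.

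We bound $F_r$ in two ways. First drop the size restriction. The pairs with $A\triangle A'=d$ then contribute $\beta^{|d|}$, where $\beta=2\sqrt{p(1-p)}$. Summing over nonempty $d$ of even size, and using $\beta\binom r2\le r^2\sqrt p$, gives
\begin{equation}\label{eq:small}
 F_r\le\cosh(r^2\sqrt p)-1\le\tfrac12\,p\,r^4e^{r^2\sqrt p}.
\end{equation}
Second, for $r>r_0$, keep only the size restriction. By Cauchy--Schwarz,
\begin{equation}\label{eq:large}
 F_r\le\Bigl(\sum_{|A|\le\theta r}\sqrt{w_r(A)}\Bigr)^2\le L_r:=\#\Bigl\{A\subseteq\tbinom{[r]}2:\ |A|\le\theta r\Bigr\}.
\end{equation}

\paragraph{Step 3: Summing over overlaps.}
Suppose $\alpha>0$. Then $L_r\le r^{\theta r}\sum_Ar^{-|A|}\le r^{\theta r}e^{r/2}$. Using $r!\ge(r/e)^r$, $\theta\ge1$, and $r\le k$, we get
\[
 \frac{a^r}{r!}F_r\le\bigl(e^{3/2}a\,r^{\theta-1}\bigr)^r\le\bigl(e^{3/2}k^{1+\theta}/n\bigr)^r\qquad(r>r_0).
\]
If $\alpha=1/2$, the base is $e^{3/2}a=o(1)$, so $\Sigma_3=o(1)$.

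If $0<\alpha<1/2$, the base is $n^{-\Omega(1)}$, so the terms with $r>\sqrt k$ sum to $n^{-\omega(1)}$. For $r\le\sqrt k$ we have $r^2\sqrt p\le r\sqrt c$, and Eq.~\eqref{eq:small} gives $F_r\le pr^4e^{r\sqrt c}$. Therefore
\begin{equation}\label{eq:sigma}
 \Sigma_v=O(a^vp)+n^{-\omega(1)}\qquad\text{for }v=3,4\text{ and }0<\alpha<1/2 .
\end{equation}

Finally, suppose $\alpha=0$. Since $u\le1/2$ and $\binom r2\le rk/2$, every graph counted by $L_r$ has probability at least
\[
 \Bigl(\frac u{1-u}\Bigr)^{\theta r}(1-u)^{rk/2}=e^{-rkh(u)/2}
\]
under $G(r,u)$. Also $h(u)\le(1-\delta'')h(p_*)=(1-\delta'')\,2\ln n/k$. Hence $L_r\le n^{(1-\delta'')r}$, and $\Sigma_3\le\sum_{r\ge3}(k^2n^{-\delta''})^r=o(1)$.

In all cases $\|X\|_1=o(1)$ and $\eta=o(1)$. Equation~\eqref{eq:trunc} and Lemma~\ref{lem:poisson} now prove Theorem~\ref{thm:main}(i).\qed

\subsection{Copy Upper Bound}\label{app:upper}

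We prove Theorem~\ref{thm:main}(ii). By monotonicity, take $t=\lceil(1+\delta)t_*\rceil$. Apply Lemma~\ref{lem:slice} and put $u=N/M$. W.h.p.,
\[
 (1+\delta')p_*\le u\le\min\{2p_*,1/2\}.
\]
We fix such an $N$, and all estimates below are uniform in this choice. On other outcomes the test guesses. Under $P_0$, the average of $\ket{N,x}\!\bra{N,x}$ is maximally mixed on the $\binom MN$ labels of weight $N$.

\paragraph{Step 1: The accepting subspace.}
We will specify a collection $\mathcal J$ of pairs $(S,j)$ and, for each pair, a family $\mathcal B(S,j)$ of $j$-element subsets of $\cE_S$. These do not depend on $C$ or $x$. A \emph{cell based on $S$} is a set of labels
\[
 \{A\cup y:\ A\in\mathcal B(S,j)\},\qquad\text{where }(S,j)\in\mathcal J,\quad y\subseteq\cE\setminus\cE_S,\quad|y|=N-j .
\]
Let $\mathcal V$ be the span of the indicator vectors of all cells. The test projects onto $\mathcal V$ and reports a clique if the projection succeeds. Counting cells bounds its null acceptance probability by
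\begin{equation}\label{eq:dim}
 \frac{\dim\mathcal V}{\binom MN}\le\sum_{(S,j)\in\mathcal J}\tau(S,j),\qquad
 \tau(S,j):=\binom{M-|\cE_S|}{N-j}\Big/\binom MN .
\end{equation}
Note that $\tau(S,j)$ is the probability that a uniform label of weight $N$ meets $\cE_S$ in exactly a prescribed set of $j$ edges.

Now let $x$ contain a clique on $C$. On a cell based on $S\subseteq C$, the sign $s^{A\cup y}=s^y$ is constant. Suppose $\mathcal T$ is a disjoint union of such cells. Then $\sum_{z\in\mathcal T}s^z\ket z$ belongs to $\mathcal V$. The squared overlap of its normalization with $\ket{N,x}$ is $|\mathcal T|/\binom MN$, so the test accepts with at least this probability.

It remains to choose the cells so that the sum in Eq.~\eqref{eq:dim} is $o(1)$ and, for each $C$, some such $\mathcal T$ contains a uniform label w.h.p. For a uniform label, $e_z(C)$ is hypergeometric, with mean $mu\to\infty$ and variance at most $mu$. Thus
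\begin{equation}\label{eq:count}
 e_z(C)=(1+o(1))mu\qquad\text{w.h.p.}
\end{equation}

\paragraph{Step 2: The case $\alpha=0$.}
Fix a small $\xi>0$ and put $j_0=(1-\xi)mu$. Let $\mathcal J$ consist of the pairs with $|S|=k$ and $j_0\le j\le m$. Let $\mathcal B(S,j)$ contain all $j$-subsets of $\cE_S$. The set $\mathcal T=\{z:e_z(C)\ge j_0\}$ is a disjoint union of cells based on $C$, and it contains $z$ w.h.p.\ by Eq.~\eqref{eq:count}.

A uniform label is a sample of $G(n,u)$ conditioned on having $N$ edges. This condition has probability at least $1/(M+1)$, because $N$ is the mode of $\Bin(M,u)$. As $u\le1/2$, for $j\ge j_0$ we get
\[
 \tau(S,j)\le(M+1)u^j(1-u)^{m-j}\le(M+1)u^{j_0}(1-u)^{m-j_0}\le(M+1)e^{-(1-\xi)mh(u)} .
\]
Moreover, $mh(u)\ge(1+\delta'')mh(p_*)=(1+\delta'')(k-1)\ln n$. Choose $\xi$ with $(1-\xi)(1+\delta'')>1$. The sum in Eq.~\eqref{eq:dim} is then at most
\[
 n^k(m+1)(M+1)\,n^{-(1-\xi)(1+\delta'')(k-1)}=o(1).
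\]

\paragraph{Step 3: The case $\alpha>0$.}
Put $c_1=(1+\delta'/2)c_*$. By Fact~\ref{fact:density}, we can choose an irrational $\theta$ with
\[
 1\le\frac{1-\alpha}\alpha<\theta<\varrho(c_1).
\]
Let $f_z(S)=e_z(S)-\theta|S|$. This function is supermodular:
\begin{equation}\label{eq:super}
 f_z(S)+f_z(T)\le f_z(S\cap T)+f_z(S\cup T).
\end{equation}
It has a unique maximizer $S(z)$ among the subsets of $C$. Indeed, if $S$ and $T$ are maximizers, then so is $S\cup T$ by Eq.~\eqref{eq:super}. Since $\theta$ is irrational, sets with equal values of $f_z$ have equal sizes. Hence $S=S\cup T=T$.

For $S\subseteq C$, we claim that $S(z)=S$ if and only if
\begin{enumerate}
\item[(I)] $f_z(T)\le f_z(S)$ for all $T\subseteq S$, and
\item[(II)] $f_z(U)\le f_z(S)$ for all $U$ with $S\subseteq U\subseteq C$.
\end{enumerate}
Both conditions are necessary. Together with Eq.~\eqref{eq:super}, they give $f_z(T)\le f_z(S\cap T)+f_z(S\cup T)-f_z(S)\le f_z(S)$ for every $T\subseteq C$, so they are sufficient.

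Condition (I) depends only on $z\cap\cE_S$ and does not involve $C$. Condition (II) depends only on $z\setminus\cE_S$, because
\[
 f_z(U)-f_z(S)=|z\cap(\cE_U\setminus\cE_S)|-\theta|U\setminus S| .
\]

Take $\gamma$ from Lemma~\ref{lem:graphs}(a) for the parameters $3c_*$ and $\theta$. Let $\mathcal J$ consist of the pairs with $\gamma k<|S|\le k$ and $\theta|S|\le j\le|\cE_S|$. Let $\mathcal B(S,j)$ contain the $j$-subsets of $\cE_S$ that satisfy (I), and put
\[
 \mathcal T=\{z:\ |z|=N,\ |S(z)|>\gamma k\}.
\]
Comparison with the empty set shows that $e_z(S(z))\ge\theta|S(z)|$. Partition $\mathcal T$ according to $S=S(z)$, $j=e_z(S)$, and $y=z\setminus\cE_S$. By the claim, each nonempty part is exactly a cell based on $S\subseteq C$.

Given its number of edges, the graph $z\cap\cE_C$ is uniform. By Eq.~\eqref{eq:count} and the bounds on $u$, taking initial segments of one random ordering of $\cE_C$ gives a coupling in which, w.h.p.,
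\[
 G(k,c_1/k)\subseteq z\cap\cE_C\subseteq G(k,3c_*/k).
\]
The first inclusion and Fact~\ref{fact:density} give a set with $f_z>0$, so $S(z)\ne\emptyset$. The second inclusion and Lemma~\ref{lem:graphs}(a) then give $|S(z)|>\gamma k$. Thus $z\in\mathcal T$ w.h.p.

Finally, a uniform label contains $j$ prescribed edges with probability at most $u^j$, so $\tau(S,j)\le u^j$. The sum in Eq.~\eqref{eq:dim} is at most
\[
 \sum_{\gamma k<r\le k}\binom nr\,2u^{\theta r}\le2\sum_{r>\gamma k}\Bigl(\frac{en}{\gamma k}\Bigl(\frac{2c_*}k\Bigr)^\theta\Bigr)^r=o(1),
\]
since $\alpha(1+\theta)>1$. This proves Theorem~\ref{thm:main}(ii).\qed

\section{Measurement Below the Threshold: Proofs}\label{app:below}

We prove Theorem~\ref{thm:below} by bounding $D^{(t)}$ from above and showing that the star test matches the bound.

\subsection{Bounding the Trace Distance}

We keep the notation of Appendix~\ref{app:lower}. Here $p=(1+o(1))t/M=o(1)$, $np\to\infty$, and $\eta=n^{-\omega(1)}$.

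\paragraph{Step 1: The leading term.}
Let $\sigma_e^+=\ket1\!\bra0$ and $\sigma_e^-=\ket0\!\bra1$ act on qubit $e$, and define
\[
 K:=\sum_{(e,f)}\sigma_e^+\sigma_f^-,\qquad q_3:=\binom{n-3}{k-3}\Big/\binom nk=(1+o(1))\frac{k^3}{n^3}.
\]
The sum runs over the $n(n-1)(n-2)$ ordered pairs of distinct edges with a common vertex. The operator $K$ is Hermitian and preserves $|z|$, so it commutes with $\omega_0$. We split $X$ into three Hermitian parts.

The first part contains the entries for which $z\triangle z'$ is a two-edge path and $|z|=|z'|$. These are the positions where $K_{zz'}=1$, and each row has at most $n^3$ of them. At such a position $w(z)=w(z')$ and
\[
 0\le q_3-\widetilde q(z,z')\le\Pr_C(z\notin\mathcal G_C)+\Pr_C(z'\notin\mathcal G_C).
\]
The trace norm is at most the sum of the absolute values of the entries. So this part is within $2n^3\eta$ of $q_3\omega_0K$.

The second part contains the entries for which $z\triangle z'$ is a two-edge path and $|z|\ne|z'|$. Then one label contains the path and the other avoids it. Apply Lemma~\ref{lem:bures}, using $2ww'/(w+w')\le2\min(w,w')$ and $\widetilde q\le q_3$. Each of the at most $n^3/2$ paths contributes at most $4p^2q_3^2$. The squared trace norm of this part is thus $O(a^3p^2)$.

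In all remaining entries, $z\triangle z'$ touches at least four vertices. By Lemma~\ref{lem:bures} and Eq.~\eqref{eq:sigma}, this part has squared trace norm at most $\Sigma_4=O(a^4p)+n^{-\omega(1)}$. Since $a^3p\ge n^{-4}$, Eq.~\eqref{eq:trunc} now gives
\begin{equation}\label{eq:leading}
 \|\mathcal P(\omega_1)-\omega_0\|_1=q_3\Tr(\omega_0|K|)+o\bigl(\sqrt{a^3p}\bigr).
\end{equation}

\paragraph{Step 2: A central limit theorem.}
We compute the moments of $K$ by counting pairings, as in noncommutative central limit theorems~\cite{GvW78}. Fix $\ell$ and expand $\Tr(\omega_0K^\ell)$ over $\ell$-tuples of pairs $(e,f)$. Link two positions of a tuple if they share an edge, and call the connected components blocks. Distinct blocks act on disjoint qubits, so each term factors over its blocks.

Consider a block with $i$ positions and a nonzero factor. Every edge in it must be raised and lowered equally often, and so appears at least twice. Hence $i\ge2$ and the block has at most $i$ distinct edges. These edges form a connected graph, so there are $O(n^{i+1})$ choices for the block. Its factor lies in $[0,p]$, because its rightmost operator vanishes unless a specified edge is present. The total weight of such blocks is therefore
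\[
 O(n^{i+1}p)=O\bigl((n^3p)^{i/2}(np)^{1-i/2}\bigr).
\]
Since $np\to\infty$, terms with a block of size at least three contribute $o((n^3p)^{\ell/2})$.

A block of size two must be $(e,f),(f,e)$, and its factor is $p(1-p)$. There are $(1-o(1))n^3$ choices for it that avoid the edges of the other blocks. So $\Tr(\omega_0K^\ell)/(n^3p)^{\ell/2}$ tends to the number of pairings of $[\ell]$, which is the $\ell$th moment of a standard Gaussian. The spectral distribution of $K/\sqrt{n^3p}$ in the state $\omega_0$ thus converges to that Gaussian, with bounded second moments. Consequently,
\[
 \Tr(\omega_0|K|)=(1+o(1))\sqrt{2n^3p/\pi}.
\]
Substituting into Eq.~\eqref{eq:leading} and applying Lemma~\ref{lem:poisson} gives
\begin{equation}\label{eq:Dupper}
 D^{(t)}\le(1+o(1))\sqrt{\frac{a^3p}{2\pi}}=(1+o(1))\frac{k^3\sqrt t}{\sqrt\pi\,n^{5/2}} .
\end{equation}

\subsection{Detection by the Star Test}

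\paragraph{Step 1: The projector.}
Let $B$ be the vertex--edge incidence matrix of the complete graph and $J$ the $n\times n$ all-ones matrix. Then $BB^{\mathsf T}=(n-2)I+J$, and
\[
 \Pi=\frac1{n-2}B^{\mathsf T}\Bigl(I-\frac J{2n-2}\Bigr)B .
\]
This projector has rank $n$, and by symmetry its diagonal entries equal $\nu_0:=n/M$. For the indicator vector of $\cE_C$,
\[
 \Lambda:=\|\Pi\mathbf1_{\cE_C}\|^2=\frac{(k-1)^2}{n-2}\Bigl(k-\frac{k^2}{2n-2}\Bigr)=(1+o(1))\frac{k^3}n .
\]
Any vector $v$ of signs supported on $\cE_C$ satisfies $\|\Pi v\|^2\le\|Bv\|^2/(n-2)\le k(k-1)^2/(n-2)=O(\Lambda)$.

\paragraph{Step 2: The acceptance function.}
Given $x$, each copy yields the outcome $\Pi$ independently with probability $\nu=\|\Pi s\|^2/M$. Put $\mu=t\nu_0\to\infty$ and $j=\lfloor\mu\rfloor$. The test accepts with probability $\phi(\nu)=\Pr(\Bin(t,\nu)>j)$, and
\begin{align*}
 \phi'(\nu)&=t\Pr(\Bin(t-1,\nu)=j),\\
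 \phi''(\nu)&=t(t-1)\bigl[\Pr(\Bin(t-2,\nu)=j-1)-\Pr(\Bin(t-2,\nu)=j)\bigr].
\end{align*}
We have
\begin{equation}\label{eq:phi}
 \phi'(\nu_0)=(1+o(1))\frac t{\sqrt{2\pi\mu}},\qquad\sup_{0\le\nu\le1}|\phi''(\nu)|=O(t^2/\mu).
\end{equation}
The first estimate is Stirling's formula. For the second, suppose $\nu_0/2\le\nu\le1/2$. Then $|1-\nu+\nu e^{i\xi}|^{t-2}\le e^{-\Omega(\mu)\xi^2}$ for $|\xi|\le\pi$. Fourier inversion bounds the bracket in absolute value by $\int|\xi|e^{-\Omega(\mu)\xi^2}d\xi=O(1/\mu)$. For other values of $\nu$, both probabilities are $e^{-\Omega(\mu)}$ by the Chernoff bound.

\paragraph{Step 3: Comparing the hypotheses.}
Fix $C$ and write $s=s_{\rm out}+s_{\rm in}$, with $s_{\rm in}$ supported on $\cE_C$ and $s_{\rm out}$ on its complement. Under both $P_0$ and $P_C$, the entries of $s_{\rm out}$ are fair signs, independent of each other and of $s_{\rm in}$. Put $\nu_{\rm out}=\|\Pi s_{\rm out}\|^2/M$, so that
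\[
 M(\nu-\nu_{\rm out})=\|\Pi s_{\rm in}\|^2+2\langle s_{\rm out},\Pi s_{\rm in}\rangle .
\]
By Step~1, this has second moment $O(\Lambda^2+\Lambda)$ under either law. The symmetry $s_{\rm out}\mapsto-s_{\rm out}$ gives $\E[\phi'(\nu_{\rm out})\langle s_{\rm out},\Pi s_{\rm in}\rangle]=0$. The mean of $\|\Pi s_{\rm in}\|^2$ is $\Lambda$ under $P_C$ and $m\nu_0=o(\Lambda)$ under $P_0$. Taylor's theorem at $\nu_{\rm out}$ therefore yields
\begin{equation}\label{eq:gap}
 \E_{P_C}\phi(\nu)-\E_{P_0}\phi(\nu)
 =(1+o(1))\frac\Lambda M\,\E\phi'(\nu_{\rm out})+O\Bigl(\frac{t^2(\Lambda^2+\Lambda)}{\mu M^2}\Bigr).
\end{equation}

The quadratic form $\|\Pi s_{\rm out}\|^2$ has mean $n-m\nu_0=n-o(1)$ and variance at most $2\Tr\Pi^2=2n$. Hence $\E|\nu_{\rm out}-\nu_0|=O(\sqrt n/M)$. By Eq.~\eqref{eq:phi},
\[
 \E\phi'(\nu_{\rm out})=\phi'(\nu_0)\bigl(1+O(\sqrt{t/M})\bigr)=(1+o(1))\frac t{\sqrt{2\pi\mu}} .
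\]
The ratio of the error term in Eq.~\eqref{eq:gap} to the main term is $O((\Lambda+1)\sqrt{t/(Mn)})$. This is $o(1)$, since $\Lambda/\sqrt n=O(a^{3/2})$ and $t=o(M)$. For every $C$, the acceptance gap is thus
\[
 (1+o(1))\frac{t\Lambda}{M\sqrt{2\pi\mu}}=(1+o(1))\frac{k^3\sqrt t}{\sqrt\pi\,n^{5/2}} .
\]
By symmetry it is the same for all $C$, so it equals the gap between $P_1$ and $P_0$ and is a lower bound on $D^{(t)}$. Together with Eq.~\eqref{eq:Dupper}, this proves Theorem~\ref{thm:below}.\qed

\end{document}
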